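# The Sample Complexity of Noisy Curves with Many Segments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimation of a piecewise linear curve with $M$ segments in $\mathbb R^d$ from points drawn along it and corrupted by Gaussian noise of covariance $\sigma^2I$. For $M\le d$, Lo and Khoo gave a sample lower bound of order $\sigma^6$ and a matching local result. We treat all $M\ge d\ge2$. Let $\kappa$ be the least $k$ with $\binom{d+k}{k}>d(M+1)$. For almost every curve, order $\sigma^{2\kappa}$ samples are necessary. We prove that this order suffices for *global* recovery unless $M$ lies within $O(d)$ below a jump of $\kappa$. For local recovery it suffices without exception once $M$ exceeds a constant times $d^4$. In particular, the $\sigma^6$ law extends to $M=d^2/6+O(d)$ segments and fails beyond that point.

## 1. Introduction

### 1.1. Motivation and Related Work

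When noise is much larger than the features of a curve, single observations say almost nothing, and the curve has to be found from averages such as moments. A moment of order $k$ costs about $\sigma^{2k}$ samples, so the sample complexity is governed by the lowest order at which moments determine the curve. This principle was established for multireference alignment in [13] and for orbit recovery in [4]. Balanov, Bendory and Edidin [3] develop it for general latent variable models, distinguishing a local from a global order. Those orders must still be computed for each model.

For curves, the closest work is that of Lo and Khoo [10]. They assume that the number $M$ of segments is at most the dimension $d$, and reduce to $M=d$. They show that order $\sigma^6$ samples are necessary, and that recovery from the third moment is locally well-posed for $d\ge4$. A trajectory in a fixed space, however, may have any number of segments. Related moment problems for solid polygons and polytopes are studied in [12] and [9].

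For mixtures of point masses, the local order is given by the Alexander–Hirschowitz theorem [2, 7]. Results on secant varieties [5, 11] give local and global identifiability for many other mixtures. They use independently varying components with free weights. The segments of a curve share their endpoints, and their weights are their lengths. Treating them as an unconstrained mixture would double the number of parameters and miss the threshold.

We borrow three ideas from this literature. The first is the stationarity argument of Ådlandsvik [1], in the exchange form used by Blomenhofer and Casarotti [5]. The second is the differential Horace method [2, 7]. The third is the differentiation of relations among tangent spaces, which goes back to Terracini (see [8]). We prove the versions that we need.

### 1.2. Problem Formulation: Recovery with Many Segments

We use the model of [10]. Let $C:[0,1]\to\mathbb R^d$ be a constant speed piecewise linear curve with $M$ segments in the open unit ball. We observe $N$ independent copies of
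$$y=C(\tau)+\sigma z,\qquad \tau\sim U[0,1],\quad z\sim\mathcal N(0,I_d),$$
with law $P_{C,\sigma}$. Both $M$ and $\sigma\ge1$ are known. The loss is $\rho(C,\Gamma)=\int_0^1\|C(t)-\Gamma(t)\|^2dt$, minimized over the two orientations of $\Gamma$. Throughout, $M\ge d\ge2$.

A curve has $d(M+1)$ parameters, and there are $\binom{d+k}{k}-1$ moments of orders $1,\dots,k$. Accordingly, set
$$\kappa(M,d)=\min\Big\{k:\binom{d+k}{k}>d(M+1)\Big\}\ \ge 3 .$$
We prove the following for almost every curve, with an absolute constant $A$.

- Reaching a small loss $\Delta$ requires order $\sigma^{2\kappa(M,d)}/\Delta$ samples (Theorem 3.1).
- An estimator that needs no initial guess reaches it with order $\sigma^{2\kappa(M+Ad,\,d)}/\Delta$ samples (Theorem 5.1(a)).
- If $M\ge Ad^4$, the local minimax sample complexity is exactly of order $\sigma^{2\kappa(M,d)}/\Delta$ (Theorem 5.1(b)).

The lower bound is a dimension count. The main work is to show that this count is attained. To do so, we let the segment lengths grow rapidly, so that each vertex acts like a double point on polynomials of a single degree. We then show that a second curve with the same moments would produce a linear relation involving only a few vertices, and we classify such relations.

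### 1.3. Paper Outline

Section 2 computes the Jacobian of the moments, and §3 proves the lower bound. Section 4 proves the well-posedness theorems, and §5 turns them into risk bounds. Three technical propositions are proved in the appendices.

### 1.4. Polynomial Notation

Let $\mathcal P_k$ be the space of polynomials of degree at most $k$ on $\mathbb R^d$, and $\mathcal H_j$ the space of forms of degree $j$. Their dimensions are
$$D_k=\binom{d+k}{k},\qquad h(d,j)=\binom{d+j-1}{j}.$$
The degree $j$ component of $f$ is $f_j$. We identify $\mathcal H_j^*$ with the functionals on $\mathcal P_j$ that vanish on $\mathcal P_{j-1}$. Evaluation at $x$ is $\delta_x$. A function is *singular* along a set if it and its gradient vanish there.

"Generic" means outside a null set. An analytic matrix on a connected manifold generically has its maximal rank. By semicontinuity, that rank is at least the rank of any limit of linear combinations of its rows.

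## 2. Piecewise Linear Curves and their Moments

Identify a curve with its vertices $(c_0,\dots,c_M)$. These range over the connected open set $\Omega$ on which consecutive vertices are distinct. Put
$$\ell_i=\|c_i-c_{i-1}\|,\qquad u_i=(c_i-c_{i-1})/\ell_i,\qquad Z=\sum_i\ell_i .$$
The moments are $m_j(C)=\int_0^1C(t)^{\otimes j}dt$, and $m_{\le k}=(m_1,\dots,m_k)$. It is easier to work with the unnormalized functional
$$\nu_C(f)=\int_Cf\,\mathrm ds=\sum_{i=1}^M\ell_i\int_0^1f\big((1-t)c_{i-1}+tc_i\big)\,dt .$$
Its restriction to $\mathcal P_k$ is analytic and semialgebraic in $C$. Two curves have the same $m_{\le k}$ exactly when these restrictions are proportional.

Let $R_i(\eta)$ be the derivative of $\nu_C$ when $c_i$ moves with velocity $\eta$. Then $m_{\le k}$ has injective differential at $C$ exactly when $\nu_C$ and the $d(M+1)$ functionals $R_i(e_m)$ are independent on $\mathcal P_k$.

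Let $Q_{p,q}(\eta)$ be the derivative of $\nu_{[p,q]}$ with respect to $p$. Thus $R_i=Q_{c_i,c_{i-1}}+Q_{c_i,c_{i+1}}$, with missing segments omitted. Let $\phi_i$ be the piecewise linear function along $C$ that is $1$ at $c_i$ and $0$ at the other vertices.

**Lemma 2.1 (Jacobian of the Moments).** *Let $u$ be the unit vector from $p$ to $q$, and let $\perp$ denote the component normal to the relevant segment. Then*
$$Q_{p,q}(\eta)f=-\langle\eta,u\rangle f(p)+\|q-p\|\int_0^1(1-t)\,\partial_{\eta^\perp}f\big((1-t)p+tq\big)\,dt. \tag{2.1}$$
*Consequently, with $X=\sum_i\phi_i\xi_i$ and $u_0=u_{M+1}=0$,*
$$\sum_iR_i(\xi_i)f=\int_C\partial_{X^\perp}f\,\mathrm ds+\sum_i\langle\xi_i,u_i-u_{i+1}\rangle f(c_i). \tag{2.2}$$

*Proof.* Moving $p$ along $u$ removes an initial piece of the segment. Moving it normally preserves the length to first order, and moves the point with parameter $t$ with velocity $(1-t)\eta^\perp$. Summing (2.1) gives (2.2). ∎

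**Lemma 2.2.** *For all $d,m$ there is $k_0$ with the following property. If a functional*
$$f\mapsto\sum_{i=1}^m\sum_{|\beta|\le2}\int_0^1\pi_{i\beta}(t)\,\partial^\beta f(p_i+tq_i)\,dt,\qquad\deg\pi_{i\beta}\le2,$$
*vanishes on $\mathcal P_{k_0}$, then it vanishes on all smooth functions.*

*Proof.* Its values on monomials are polynomials in the $p_i$, the $q_i$ and the coefficients of the $\pi_{i\beta}$. By Hilbert's basis theorem, finitely many of these values generate an ideal containing all of them. Polynomials are dense in $C^2$ on compact sets. ∎

## 3. The Sample Complexity Lower Bound

The divergence estimate in this section follows [10, 13].

**Theorem 3.1.** *Let $\kappa=\kappa(M,d)$. For almost every $C$ in the unit ball and every sufficiently small $\Delta>0$, there is a curve $\Gamma$ with $M$ segments and $\rho(C,\Gamma)=\Delta$ such that the following holds. If $\sigma\ge1$ and $N\le c\,\sigma^{2\kappa}/\Delta$, then every test between $P_{C,\sigma}^{\otimes N}$ and $P_{\Gamma,\sigma}^{\otimes N}$ errs with probability at least $1/4$ under the uniform prior. Here $c>0$ is absolute, and the vertices of $\Gamma$ tend to those of $C$ as $\Delta\to0$.*

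*Proof.* Near a generic $C$, the map $m_{\le\kappa-1}$ has constant rank at most $D_{\kappa-1}-1<d(M+1)$. Its fiber through $C$ is therefore a manifold of positive dimension. On it, $\rho(C,\cdot)$ is continuous, and positive at nearby points other than $C$. So we can choose $\Gamma$ in the fiber with $\rho(C,\Gamma)=\Delta$.

Translate the common mean to $0$, so that both curves lie in the ball of radius $2$. Let $p_C,p_\Gamma,\varphi$ be the densities of $P_{C,\sigma}$, $P_{\Gamma,\sigma}$ and $\mathcal N(0,\sigma^2I)$. Jensen's inequality gives $p_C\ge e^{-2}\varphi$. Completing the square gives
$$\int\frac{p_Cp_\Gamma}{\varphi}=\iint e^{\langle C(t),\Gamma(t')\rangle/\sigma^2}dt\,dt',$$
and likewise for the pairs $(C,C)$ and $(\Gamma,\Gamma)$. Expanding the exponentials,
$$\chi^2(P_{\Gamma,\sigma}\|P_{C,\sigma})\le e^2\sum_{j\ge\kappa}\frac{\|m_j(C)-m_j(\Gamma)\|_F^2}{j!\,\sigma^{2j}}\le \frac{e^2\Delta}{\sigma^{2\kappa}}\sum_{j\ge1}\frac{j^24^{j-1}}{j!}.$$
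By Pinsker's inequality, the squared total variation distance between the product laws is at most $N\chi^2/2$. For small $c$ the distance is at most $1/2$, so every test errs with probability at least $1/4$. ∎

## 4. Global and Local Well-Posedness of Moment-Based Recovery

The next two theorems are the main results of the paper.

**Theorem 4.1 (Global Well-Posedness).** *There is an absolute constant $A$ such that the following holds whenever $k\ge3$ and*
$$2\le d\le M\le D_k/d-Ad. \tag{4.1}$$
*For almost every $C\in\Omega$, the differential of $m_{\le k}$ at $C$ is injective. Moreover, the only curves with at most $M$ segments that have the same $m_{\le k}$ are $C$ and its reversal.*

**Theorem 4.2 (Exact Local Threshold).** *For all but finitely many pairs $(d,k)$ with $d\ge2$ and $k\ge6$, and for every $M\ge d$, the differential of $m_{\le k}$ is generically injective if and only if $d(M+1)<D_k$.*

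To prove these, we first regroup the rows of the Jacobian. Fix vertices $c_0,\dots,c_L$, where $L\ge0$, and a subspace $J\subset\mathcal P_k^*$. For a continuation $c_{L+1},c_{L+2},\dots$, put
$$B_i=\{R_{i-1}(\eta):\eta\perp u_i\}+\mathbb R\,R_i(u_{i+1}),\qquad S_n=J+B_{L+1}+\dots+B_n .$$
Each $B_i$ has dimension at most $d$. By (2.1), $S_n$ depends on $c_{n+1}$ only through the direction $u_{n+1}$.

**Proposition 4.3.** *Fix $b\ge1$. Suppose that $\dim J\le bd^2$. Suppose also that for some linear subspace $V\subset\mathbb R^d$ with $\dim V\le b\sqrt d$, the space $J$ annihilates all cubic forms singular along $V$. Then*
$$\dim S_n=\dim J+d(n-L)$$
*for a generic continuation, in each of the following cases.*

1. *$k\ge3$ and $n-L\le D_k/d-A'd$, where $A'$ depends only on $b$.*
2. *$k\ge6$, $d+k$ is large in terms of $b$, and $D_k-bd^2\le\dim J+d(n-L)\le D_k$. In this case $u_{n+1}$ may be prescribed in advance.*

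The proof is in Appendices A and B. For the next two propositions, fix $d_0$ such that $10\lceil50\sqrt d\rceil\le d$ for all $d\ge d_0$, and set
$$L=\lceil50\sqrt d\rceil\quad(d\ge d_0),\qquad L=100d\quad(d<d_0).$$
Assume (4.1) with $A$ large. When $d<d_0$, this makes $k$ large enough for Lemma 2.2 to apply to $O(L)$ segments.

**Proposition 4.4.** *Let $\xi_0,\dots,\xi_M$ and $\alpha$ be analytic functions on a ball in $\Omega$. Suppose that the map*
$$C\mapsto\sum_iR_i(\xi_i)+\alpha\nu_C\in\mathcal P_k^*$$
*has differential of rank at most $2d$ everywhere. Then either $M\le L$, or $\alpha\equiv0$ and all but at most $L+1$ of the $\xi_i$ vanish identically.*

This is proved in Appendix C. Appendix D classifies the resulting short relations and deduces the following.

**Proposition 4.5.** *(a) The differential of $m_{\le k}$ is generically injective.*

*(b) Let $C\mapsto\Gamma=(\gamma_0,\dots,\gamma_M)$ be an analytic diffeomorphism between open subsets of $\Omega$ with $m_{\le k}(\Gamma)=m_{\le k}(C)$. Then on some ball, $(\gamma_0,\gamma_1)$ is identically $(c_0,c_1)$ or identically $(c_M,c_{M-1})$.*

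*Proof of Theorem 4.1.* Injectivity is Proposition 4.5(a). We claim that for generic $C$, every $\Gamma\in\Omega$ with the same $m_{\le k}$ satisfies, after a possible reversal,
$$\gamma_0=c_0,\qquad\gamma_1=c_1,\qquad\gamma_M=c_M,\qquad Z(\Gamma)=Z(C). \tag{4.2}$$

The set of $C$ for which this fails is semialgebraic. Suppose it is not null, so that it has interior. A semialgebraic family of nonempty sets has a semialgebraic selection, and a semialgebraic map on an open set is analytic on a dense open subset [6]. So on some ball there is an analytic choice $C\mapsto\Gamma$ of counterexamples. By Proposition 4.5(a), it is a diffeomorphism onto its image after shrinking the ball.

Apply Proposition 4.5(b) to $\Gamma$ and to its reversal. Since $\gamma_0\ne\gamma_M$ generically, the first three equalities in (4.2) hold on a smaller ball, for a suitable orientation of $\Gamma$.

Write $\nu_\Gamma=\theta\nu_C$ on $\mathcal P_k$. Move $\gamma_0$ with velocity $\eta\ne0$ and keep the other $\gamma_i$ fixed. Then $C$ moves with some velocity $\xi$ having $\xi_0=\eta$. The first segments coincide, so
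$$R_0(\eta)=\theta\sum_iR_i(\xi_i)+(\partial_\xi\theta)\nu_C .$$
Independence gives $\theta=1$. Hence (4.2) holds, and this contradiction proves the claim.

We now shift along the curve. By Fubini's theorem, a generic $C$ has a continuation $c_{M+1},\dots,c_{2M-1}$ such that every $C^{(i)}=(c_i,\dots,c_{i+M})$, $0\le i<M$, satisfies the claim and has distinct endpoints. Given $\Gamma$ oriented as in (4.2), set
$$\Gamma^{(i)}=(\gamma_i,\dots,\gamma_M,c_{M+1},\dots,c_{M+i}).$$
If $\gamma_m=c_m$ for all $m\le i$, then $\nu_{\Gamma^{(i)}}=\nu_{C^{(i)}}$ on $\mathcal P_k$, because the same segments have been removed and added. The claim gives $\gamma_{i+1}=c_{i+1}$, since reversal is excluded by $c_i\ne c_{i+M}$. By induction $\Gamma=C$.

Finally, a curve with fewer than $M$ segments can be subdivided into an element of $\Omega$ with three consecutive collinear vertices. A generic $C$ has no such vertices. ∎

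*Proof of Theorem 4.2.* Necessity is the dimension count. By Theorem 4.1, it remains to treat
$$D_k-Ad^2\le d(M+1)+1\le D_k .$$

Let $\Lambda$ be the curve $(0,e_1,e_1+e_2)$. Let $F$ be spanned by its functionals $R_0(\eta)$ for $\eta\perp e_1$, together with all of its $R_1$ and $R_2$, each applied to $f_k$. Put $\varepsilon(f)=\nu_\Lambda(f_{k-1})$, a nonzero functional.

We check that $\dim F=3d-1$. The polynomials $g(t)=f_k(e_1+te_2)$ and $g_m(t)=\partial_mf_k(e_1+te_2)$, $m\ge3$, can be prescribed freely, with degrees at most $k$ and $k-1$ respectively. On this line, Euler's identity reads $\partial_1f_k=kg-tg'$. By (2.1) and integration by parts, $F$ is spanned by
$$g(0),\quad g'(0),\quad g(1),\quad \int_0^1g,\quad \int_0^1tg,\qquad\text{and}\qquad g_m(0),\quad \int_0^1g_m,\quad\int_0^1tg_m\quad(m\ge3).$$
These are independent, because the weights $t^2(1-t)$ and $t$ define inner products on polynomials of degree at most one.

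Apply Proposition 4.3(2) with $L=0$, $c_0=0$, $J=\mathbb R\delta_0+\mathbb R\varepsilon+F$, $n=M-2$ and $u_{M-1}=e_1$. We obtain $c_1,\dots,c_{M-2}$ with $\dim S_{M-2}=d(M+1)+1$. Complete the curve by
$$c_{M-1}=c_{M-2}+\lambda e_1,\qquad c_M=c_{M-1}+\lambda e_2 .$$
The functional $\delta_0=-R_0(u_1)$ and the spaces $B_1,\dots,B_{M-2}$ do not depend on $\lambda$. The remaining $3d-1$ rows, divided by $\lambda^k$, tend to a basis of $F$ as $\lambda\to\infty$.

Dilating the curve shows that $\sum_iR_i(c_i)f=\sum_j(j+1)\nu_C(f_j)$. Therefore
$$\lambda^{-k}\Big((k+1)\nu_C-\sum_iR_i(c_i)\Big)f=\lambda^{-k}\sum_{j<k}(k-j)\nu_C(f_j)\longrightarrow\varepsilon(f).$$
So for large $\lambda$, the functionals $\nu_C$ and $R_i(e_m)$ span a space of dimension $d(M+1)+1$. ∎

## 5. A Moment-Based Estimator

For $f\in\mathcal P_k$, let $\tilde f(y)=\mathbb Ef(y+\sqrt{-1}\,\sigma z)$. This real polynomial satisfies $\mathbb E\tilde f(x+\sigma z)=f(x)$. Averaging $\tilde f$ over the sample, for each monomial $f$, gives an unbiased estimator $\hat m$ with
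$$\mathbb E\|\hat m-m_{\le k}(C)\|^2\le K_{d,k}\,\sigma^{2k}/N. \tag{5.1}$$

Let $\mathcal K$ be the compact set of all $(M+1)$-tuples in the closed unit ball. The map $m_{\le k}$ extends continuously to $\mathcal K$, a curve of length zero being a point mass. Let $\hat C$ be a measurable minimizer of $\|m_{\le k}(\cdot)-\hat m\|$ over $\mathcal K$.

**Theorem 5.1.** *There is an absolute integer $A$ such that the following hold for almost every $C$ in the unit ball, all $\sigma\ge1$ and all $N\ge1$.*

*(a) With $k=\kappa(M+Ad,d)$, we have $\mathbb E\rho(C,\hat C)\le K_C\,\sigma^{2k}/N$.*

*(b) If $M\ge Ad^4$, then for every sufficiently small closed ball $\mathcal U\subset\Omega$ centered at $C$,*
$$\inf_{\hat\Gamma}\sup_{\Gamma\in\mathcal U}\mathbb E_\Gamma\,\rho(\Gamma,\hat\Gamma)\asymp\min\Big\{1,\frac{\sigma^{2\kappa(M,d)}}N\Big\}.$$

*The constants may depend on $C$ and $\mathcal U$, but not on $\sigma$ or $N$.*

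*Proof.* (a) Condition (4.1) holds, so Theorem 4.1 applies. It yields a constant $K$ such that, for all $\Gamma\in\mathcal K$,
$$\rho(C,\Gamma)\le K\|m_{\le k}(\Gamma)-m_{\le k}(C)\|^2. \tag{5.2}$$
Near $C$ and its reversal, this follows from injectivity of the differential, since $\Gamma(t)$ is locally Lipschitz in the vertices, uniformly in $t$. Elsewhere $\rho\le4$, and the norm on the right is bounded below by compactness and global uniqueness. Point masses are excluded by their zero variance. Now combine (5.1), (5.2) and
$$\|m_{\le k}(\hat C)-m_{\le k}(C)\|\le2\|\hat m-m_{\le k}(C)\|.$$

(b) Let $k=\kappa(M,d)$. For $A$ large, $M\ge Ad^4$ forces $k\ge6$ and excludes the exceptions in Theorem 4.2. Hence (5.2) holds uniformly for pairs in $\mathcal U$, and minimizing over $\mathcal U$ gives the upper bound.

For the lower bound, apply Theorem 3.1 with $\Delta=\min\{\Delta_0,c\sigma^{2k}/N\}$ for a small fixed $\Delta_0$. Since $\sqrt\rho$ satisfies the triangle inequality, every estimator has risk at least $\Delta/16$ at one of the two curves. ∎

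**Corollary 5.2.** *For almost every curve, the sample complexity of global recovery behaves as follows.*

1. *It is of order $\sigma^6$ if $d\le M\le d^2/6-Ad$, and at least of order $\sigma^8$ if $M>(d+1)(d+5)/6$.*
2. *For fixed $d$, it is of order $\sigma^{2\kappa(M,d)}$ for all but $O_d(x^{1/d})$ of the values $M\le x$. Here $\kappa(M,d)\sim(d\cdot d!\,M)^{1/d}$.*
3. *For all but finitely many pairs $(M,d)$, it lies between the orders $\sigma^{2\kappa(M,d)}$ and $\sigma^{2\kappa(M,d)+2}$.*

*Proof.* The first item follows from $D_3-1=d(d^2+6d+11)/6$. For the second, each jump of $\kappa$ accounts for at most $Ad$ values of $M$ with $\kappa(M+Ad,d)\ne\kappa(M,d)$, and $D_k\sim k^d/d!$. For the third, $D_{k+1}-D_k=h(d,k+1)\ge Ad^2$ for all but finitely many $(d,k)$ with $k\ge3$. ∎

## 6. Conclusion and Future Work

For curves with many segments, the noise exponent follows the parameter count. Several questions remain. In a window of $O(d)$ values of $M$ below each jump of $\kappa$, the global exponent is not determined here. The constant $A$ is very large and was not computed, so our upper bounds do not replace the local result of [10] in small dimensions. Finally, we make no claim that $\hat C$ can be computed efficiently, and we do not control how $K_C$ grows with $M$ and $d$.

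## Appendix A. Double Points with Prescribed Conditions

For $v\ne0$, let $T(v)\subset\mathcal H_j^*$ be the $d$-dimensional space of functionals $f\mapsto\partial_\eta f(v)$. By Euler's identity it contains $\delta_v$. Let $E\subset\mathcal H_j^*$ be an arbitrary subspace of dimension $e$. Put
$$E_s=E+T(v_1)+\dots+T(v_s)$$
for generic $v_1,\dots,v_s$.

**Lemma A.1.** *Let $d\ge2$, $j\ge3$ and $m_*=h(d-1,j)/(d-1)$.*

*(a) If $e+d\max(s,m_*)+d^2\le h(d,j)$, then $\dim E_s=e+sd$. In particular, this holds if $e+d^2\le h(d,j-1)/2$ and $e+sd+d^2\le h(d,j)$.*

*(b) If $sd\ge h(d,j)+d^2$, then $E_s=\mathcal H_j^*$.*

*(c) Let $j=3$, and let $E$ be the annihilator of the cubics singular along a subspace $V$ of dimension $\beta$, where $0<\beta<d$. Then the first assertion of (a) holds with $m_*=h(d-\beta,3)/(d-\beta)$.*

*(d) If $d=2$, then $\dim E_s=\min\{e+2s,h(2,j)\}$.*

*Proof.* We start with an observation. If $T(y)$ has rank $g>0$ on a space $U\subset\mathcal H_j$ for generic $y$, then
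$$\dim U\le h(g,j). \tag{A.1}$$
Indeed, let $\Phi$ be the polynomial map given by a basis of $U$. The kernel of its differential at $y$ does not contain $y$, by Euler's identity. Choose a $g$-dimensional linear complement $\Pi$ of this kernel with $y\in\Pi$. By the constant rank theorem, $\Phi(\Pi)$ contains the image of a neighborhood of $y$. So restriction to $\Pi$ is injective on $U$, which proves (A.1).

Let $W_m=E_m^\perp$ and $g_m=\dim W_m-\dim W_{m+1}$. This is the generic rank of $T(y)$ on $W_m$. It is nonincreasing in $m$, and vanishes only when $W_m=0$. For $d=2$, (A.1) gives $g_m=\min\{2,\dim W_m\}$, which is (d).

Suppose that $g_m=g_{m+1}=g$ with $0<g<d$. Then the space
$$K(y)=\{\eta:\partial_\eta f(y)=0\text{ for all }f\in W_m\}$$
is unchanged when a further generic point is added. Exchanging the points one at a time shows that it does not depend on the generic choice of $v_1,\dots,v_m$.

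Let $U$ be the sum of the spaces $W_m$ over enough generic choices that its dimension has stabilized. Then $U$ contains the generic $W_m$, and $T(y)$ has rank $g$ on $U$. Impose $T(v_1),\dots,T(v_m)$ on $U$ in turn. Before step $i$, the remaining space contains a generic $W_m$ that does not involve $v_i$. So each step removes $g$ dimensions. Since $W_m\ne0$, (A.1) gives
$$m<h(g,j)/g\le m_*,$$
because $h(g,j)/g$ increases with $g$.

In case (c), $K(y)$ is invariant under all invertible linear maps that preserve $V$ and fix $y$. It is nonzero and does not contain $y$, so it equals $V$. Hence $g=d-\beta$, and again $m<m_*$.

Thus, if $m\ge m_*$ and $g_m<d$, the sequence $g_m,g_{m+1},\dots$ decreases strictly until it reaches zero. Consequently
$$\dim W_m\le d(d-1)/2,\qquad W_{m+d-1}=0 .$$

Under the hypothesis of (a) or (c), the index $m=\max(s,\lceil m_*\rceil)$ has $\dim W_m>d^2-d$. So $g_m=d$, and $\dim E_s=e+sd$. The second assertion of (a) follows from the identity $h(d,j)-dm_*=(1-1/j)\,h(d,j-1)$. For (b), take $m=\lceil h(d,j)/d\rceil\ge m_*$, for which necessarily $g_m<d$. ∎

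**Lemma A.2.** *Fix $b$. If $j\ge6$, $e\le bd^3$, and $d+j$ is large in terms of $b$, then $\dim E_s=\min\{e+sd,h(d,j)\}$ for every $s$.*

*Proof.* We may assume that $d\ge3$ and $|e+sd-h(d,j)|<d$. In this range $h(d-1,j-2)/d^3\to\infty$ as $d+j\to\infty$. This justifies each use of Lemma A.1(a) below with $O(d^3)$ prescribed conditions.

Let $H=\{x_d=0\}$, $W=E^\perp$ and $W'=\{g\in\mathcal H_{j-1}:x_dg\in W\}$. The codimensions $e_0$ of $W|_H$ and $e_1$ of $W'$ add up to $e$. Define $s_1,s_2,s_3$ by
$$h(d-1,j)-e_0=s_1(d-1)+s_2,\qquad d^2\le s_2<d^2+d,\qquad s_3=s-s_1-s_2 .$$
Put $e'=e_1+s_2(d-1)=O(d^3)$. Then
$$e'+s_3d+s_1=h(d,j-1)+\big(e+sd-h(d,j)\big). \tag{A.2}$$
We have $s_1/d^2\to\infty$ and $s_1\le h(d-1,j)/(d-1)\le\frac23h(d-1,j-1)$. So (A.2) implies
$$e'+s_3d+d^2\le h(d,j-1),\qquad s_3d\ge h(d,j-2)+d^2. \tag{A.3}$$

Place $s_1$ points generically in $H$. By Lemma A.1(a) in $H$, the derivatives along $H$ at these points impose $s_1(d-1)$ independent conditions on $W$. For any $t>0$, the remaining forms can be written as
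$$f=t^{3/2}\sum_{i=1}^{s_2}a_iF_i+x_dg,\qquad g\in W',$$
where the $F_i|_H$ are independent. Choose generic $z_1,\dots,z_{s_2}\in H$, and take the $F_i$ dual to evaluation at these points.

Place the next $s_2$ points at $z_i+te_d$. As $t\to0$, at the $i$th of them,
$$t^{-3/2}(f-t\partial_df)\to a_i,\qquad t^{-1}\partial_\eta f\to\partial_\eta g(z_i)\quad(\eta\in H).$$
Leave the last $s_3$ points generic. In the limit we have $s_2$ conditions on the $a_i$, and three kinds of conditions on $g\in W'$:

- its derivatives along $H$ at the $z_i$;
- all its first derivatives at the last $s_3$ points;
- its values at the first $s_1$ points, which come from $\partial_df$.

Conditions of the first kind are independent, by Lemma A.1(a) in $H$. The second kind adds $s_3d$ independent conditions, by Lemma A.1(a) and (A.3). Let $W''$ be the space that remains.

If $g\in W''$ vanishes on $H$, then $g/x_d$ is a form of degree $j-2$ singular at $s_3$ generic points. It is zero by Lemma A.1(b) and (A.3). So $W''$ restricts injectively to $H$, and the third kind adds $\min\{s_1,\dim W''\}$ conditions. By (A.2), the total rank is
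$$e+sd-s_1+\min\{s_1,\dim W''\}=\min\{e+sd,h(d,j)\}.\qquad∎$$

## Appendix B. Proof of Proposition 4.3

Implied constants depend only on $b$. For $j\le k$, let $r_j(n)$ be the generic dimension of the restriction of $S_n$ to $\mathcal P_j$. Put $e_j(n)=r_j(n)-r_{j-1}(n)$. Call $n$ *$j$-free* if $r_j(n)=r_j(L)+d(n-L)$. This property persists when $j$ increases or $n$ decreases.

### B.1. Long Segments Give Double Points

Fix $c_0,\dots,c_{i-1}$ and the directions $v=u_i$ and $v'=u_{i+1}\ne v$. Let $\ell_i\to\infty$. By (2.1), for $f\in\mathcal P_j$ and $\eta\perp v$,
$$\ell_i^{-j}R_{i-1}(\eta)f\to\frac{\partial_\eta f_j(v)}{j(j+1)},\qquad \ell_i^{-j}R_i(v')f\to(\langle v,v'\rangle-1)f_j(v)+\frac{\partial_{v'^\perp}f_j(v)}{j+1}.$$
These limits form a basis of $T(v)$.

Take a generic $S_n$, restrict it to $\mathcal P_j$, and let $E$ be its intersection with $\mathcal H_j^*$. Then $\dim E=e_j(n)$. Write $v_i=u_{n+i}$. Choosing $\ell_{n+1},\dots,\ell_{n+s}$ large, one after another, gives
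$$r_j(n+s)\ge r_{j-1}(n)+\dim\big(E+T(v_1)+\dots+T(v_s)\big). \tag{B.1}$$
For $s\ge1$, this works for any prescribed last direction $v_{s+1}$.

The space $E$ may depend on $v_1$, through $R_n(v_1)$. By (2.1), that functional lies in $Q_{c_n,c_{n-1}}(\mathbb R^d)$. Hence $E$ is contained in a space $E^+\subset\mathcal H_j^*$ of dimension at most $e_j(n)+d$ that does not depend on any $v_i$. For $n=L$ we can take $E^+=E$. We obtain two rules, valid when $d+j$ is large.

**(I)** *If $j\ge4$ and $e_j(n)=O(d^2)$, or if $j=3$ and $n=L$, then $r_j(n+s)=r_j(n)+sd$ whenever $sd\le h(d,j)-O(d^2)$.*

For $j\ge4$, apply Lemma A.1(a) to $E^+$. For $j=3$, enlarge $V$ to dimension $\beta=\lceil b\sqrt d\rceil$. Then $E$ lies in the annihilator from Lemma A.1(c), which has dimension at most $\beta^2d$. That lemma applies because $h(d,3)-dm_*\ge\beta d^2/6\ge\beta^2d+d^2$.

**(II)** *If $j\ge6$ and $e_j(n)=O(d^3)$, then*
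$$r_j(n+s)\ge\min\{r_j(n)+sd,\ r_{j-1}(n)+h(d,j)\}.$$

Indeed, Lemma A.2 gives $E^+\cap T(v_1)=0$. Apply it again to $E\oplus T(v_1)$ and the points $v_2,\dots,v_s$.

### B.2. Filling the Degrees

Let $n_j$ be the largest $j$-free index. We show that
$$r_j(n_j)\ge D_j-O(d^2)\qquad(3\le j\le k), \tag{B.2}$$
uniformly in $j$. This proves part 1.

For $j=3$, apply (I) at $n=L$. For $j\ge4$ we have $e_j(n_{j-1})=e_j(L)\le bd^2$, so (I) shows that the deficit in (B.2) grows by $O(d^2)$ per degree. If $d+j$ is too small for (I), the same conclusions hold because $h(d,j)=O(1)$. This gives (B.2) up to any fixed degree $j_1$.

Choose $j_1$, depending only on $b$, so that (II) applies for all $d\ge2$ and $j>j_1$ whenever $e_j(n)\le(b+1)d^2$. For $j>j_1$, rule (II) with $s=1$ shows that $n=n_{j-1}+1$ is $j$-free. Also $e_j(n)\le e_j(L)+d$. Apply (II) at this $n$. Since $n_j+1$ is not $j$-free,
$$r_j(n_j+1)\ge r_{j-1}(n_{j-1}+1)+h(d,j).$$
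So $D_j-r_j(n_j+1)$ does not increase beyond degree $j_1$. As $r_j(n_j)\ge r_j(n_j+1)-d$, this proves (B.2).

For part 2, observe that $r_{k-1}(m+4)>r_{k-1}(m)$ whenever $r_{k-1}(m)<D_{k-1}$. To see this, take a nonzero $f\in\mathcal P_{k-1}$ annihilated by a generic $S_m$. Let $c_{m+2},c_{m+3},c_{m+4}$ form a tiny right angle at a point where $f\ne0$. Then $R_{m+3}(\mathbb R^d)\subset S_{m+4}$ does not annihilate $f$, by (2.1).

By (B.2), there is therefore an index $n'=n_{k-1}+O(d^2)$ with $r_{k-1}(n')=D_{k-1}$. It satisfies $d(n'-L)\le D_{k-1}+O(d^3)$. Since $h(d,k)/d^3\to\infty$, this index is smaller than the given $n$, and it is $k$-free by part 1. Moreover $e_k(n')=O(d^3)$. Rule (II) at $n'$ now gives
$$r_k(n)\ge\min\{\dim J+d(n-L),\ D_k\},$$
with $u_{n+1}$ prescribed. ∎

## Appendix C. Proof of Proposition 4.4

### C.1. Reduction to a Dense Relation

Each of $R_0(\xi_0)$ and $R_M(\xi_M)$ depends on only $3d$ scalar functions of $C$. Subtracting these terms, we may assume that $\xi_0=\xi_M=0$ and that
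$$v=\sum_{i\in I}R_i(\xi_i)+\alpha\nu_C$$
has differential of rank at most $8d$. Here $I$ is the set of interior indices with $\xi_i\not\equiv0$. Suppose that $M>L$, and that $\alpha\not\equiv0$ or $|I|\ge L$. We will reach a contradiction.

First we arrange that all but at most nine interior indices are within distance one of $I$.

If $\alpha\not\equiv0$, this is automatic. Otherwise, take ten interior indices $m$ at distance at least two from $I$. Moving $c_m$ with velocity $\eta$ changes $v$ at the rate $\alpha R_m(\eta)$, modulo $\nu_C$ and the $R_i$ with $i\in I$. The interior rows are independent, by Proposition 4.3(1) started at $c_0$ with $J=\mathbb R\delta_{c_0}$. So the rank would be at least $10d-1>8d$.

If $\alpha\equiv0$, freeze at generic values all vertices at distance at least two from $I$, and delete them from the curve. The $R_i$ with $i\in I$ are unchanged, and the rank bound persists. The shorter curve still has more than $L$ segments.

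In either case, at least $(L-18)/3\ge L/4$ elements of $I$ lie in $[4,L-4]$.

### C.2. Removing the Distant Vertices

For $1\le m<L$, let $Y_m(w)$ be the second derivative of $\nu_C$ in the following two directions: $\xi=(\xi_i)$, and the motion of $c_m$ with velocity $w$. Modulo $\nu_C$ and the interior $R_i$, the derivative of $v$ in the second direction is $Y_m(w)$. Hence the $Y_m(w)$ span at most $8d+1$ dimensions modulo the interior $R_i$.

Restrict $w$ to a generic subspace $W$, of dimension $L$ if $d\ge d_0$ and of dimension $1$ otherwise. Let $J_1$ be spanned by the functionals $Q$ at both ends of the first $L$ segments. Let $J$ be spanned by $J_1$ and all second derivatives of $\nu_C$ in which one direction moves some $c_m$, $1\le m<L$, along $W$.

The space $J$ depends only on $c_0,\dots,c_L$ and $W$, and has dimension at most $2dL+3dL\dim W$. It annihilates the cubic forms singular along $V=\operatorname{span}(c_0,\dots,c_L,W)$. So Proposition 4.3(1) applies with an absolute $b$. Generically, $J$ meets the sum of the $B_i$, $i>L$, only in zero. All interior $R_i$ lie in $J_1$ plus that sum. Therefore
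$$\dim\big(\operatorname{span}\{Y_m(w):1\le m<L,\ w\in W\}\bmod J_1\big)\le8d+1. \tag{C.1}$$

We contradict (C.1) using test functions singular along the first $L$ segments. Such an $f$ is annihilated by $J_1$, and with $X=\sum_i\phi_i\xi_i$,
$$Y_m(w)f=\int_C\phi_m\,\nabla^2f(X,w)\,\mathrm ds. \tag{C.2}$$

### C.3. The Case $d<d_0$

Choose at least $L/8$ pairwise nonadjacent indices $m\in I\cap[4,L-4]$. Since $\xi_m\ne0$, the field $X$ is not tangent at a generic point $z$ of one of the two segments at $c_m$.

Take an affine function $y$ vanishing on that segment, with $\partial_{X(z)}y\cdot\partial_wy\ne0$. Let $f=\chi y^2$, where $\chi\ge0$ is a small bump function at $z$. By (C.2), $Y_m(w)f\ne0$, while the other chosen functionals vanish on $f$.

So the chosen functionals are independent modulo $J_1$ on smooth functions. By Lemma 2.2, the same holds on $\mathcal P_k$. Since $L/8>8d+1$, this contradicts (C.1).

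### C.4. The Case $d\ge d_0$

The points $c_0,\dots,c_L$ are affinely independent. Choose affine functions $x_0,\dots,x_L$ with $x_a(c_r)=1$ for $a=r$ and $0$ otherwise. Complete them to a basis of the affine functions by functions vanishing at all these points. Call $x_a$ *far* from $b\in[0,L]$ if $|a-b|\ge2$ or if $x_a$ is one of the added functions. In that case $x_ax_b$ vanishes on the first $L$ segments.

Let $y$ be a linear function vanishing on $c_0,\dots,c_L,\xi_0,\dots,\xi_L$. Since $3L+2\le d$ and $W$ is generic, $y|_W$ can be prescribed freely. For $x_a$ far from $b$, formula (C.2) gives
$$Y_m(w)(yx_ax_b)=y(w)\,\Theta_{m,ab},\qquad\Theta_{m,ab}=\int_C\phi_m\,(x_b\partial_Xx_a+x_a\partial_Xx_b)\,\mathrm ds .$$
So the dimension in (C.1) is at least $L\operatorname{rank}\Theta$.

We claim that if $4\le i\le L-4$ and rows $i-3,\dots,i+3$ of $\Theta$ vanish, then $\xi_i=0$. The matrix
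$$G^m_{br}=\int_C\phi_m\phi_b\phi_r\,\mathrm ds,\qquad b,r\in\{m-1,m,m+1\},$$
is positive definite. Suppose that row $m$ vanishes and that $x_a$ is far from all three of these indices. Then $\sum_rG^m_{br}\partial_{\xi_r}x_a=0$ for each $b$, so $\partial_{\xi_r}x_a=0$ for each $r$.

Use this with $m=r-1$ and $m=r+1$. It shows that $\partial_{\xi_r}x_a=0$ whenever $|r-i|\le2$ and $x_a$ is far from $r$. The entry of row $i-1$ at $x_{i+1}x_{i-1}$ now reduces to $G^{i-1}_{i-1,i}\,\partial_{\xi_i}x_{i+1}$. Hence $\partial_{\xi_i}x_{i+1}=0$, and symmetrically $\partial_{\xi_i}x_{i-1}=0$. The $x_a$ with $a\ne i$, together with the constants, span all affine functions. So $\xi_i=0$, as claimed.

It follows that $\Theta$ has at least $L/28$ nonzero rows. An entry $\Theta_{m,ab}$ can be nonzero only if $a$ or $b$ is within one of $m$, so each column has at most six nonzero entries. Every nonzero row has a nonzero entry in some column of a column basis. Thus $\operatorname{rank}\Theta\ge L/168$. Since $L^2/168>8d+1$, this contradicts (C.1). ∎

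## Appendix D. Proof of Proposition 4.5

If (a) fails, then on some ball there is an analytic nontrivial relation
$$0=\sum_iR_i(\xi_i)+\alpha\nu_C. \tag{D.1}$$

For (b), write $\nu_\Gamma=\theta\nu_C$, $p=\gamma_0$ and $q=\gamma_1$. Move $p$ with a constant velocity $\eta$, keeping the other $\gamma_i$ fixed. Let $\xi$ be $\theta$ times the resulting velocity of $C$. Then
$$Q_{p,q}(\eta)=\sum_iR_i(\xi_i)+\alpha\nu_C,\qquad\partial_\xi q=0. \tag{D.2}$$
The left side depends on $C$ only through $(p,q)$. So Proposition 4.4 applies to both relations. By continuity, it suffices to prove the alternative in (b) at each generic $C$ in a ball.

### D.1. The Case $d<d_0$

The relations involve $O(L)$ segments, so they hold on all smooth functions by Lemma 2.2. In (D.2), take $\eta\ne0$ normal to $q-p$ at the given curve. We regard (D.1) as the case $\eta=0$.

The segments of $C$ lie on distinct lines. Using (2.1) and (2.2), compare in turn the normal derivative terms, the length densities and the point masses. We find that:

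- $X^\perp$ equals $(1-t)\eta$ along $[p,q]$ and vanishes elsewhere;
- $\alpha=0$;
- $\langle\xi_i,u_i-u_{i+1}\rangle=0$ for all $i$.

By the last item, any $\xi_i$ tangent to a segment at $c_i$ is zero. If $\eta=0$, this gives $\xi=0$, which proves (a).

If $\eta\ne0$, then $[p,q]$ is a segment of $C$, because $X^\perp$ is affine on each segment. The vertex $p=c_i$ has $\xi_i\ne0$. It cannot lie on a second segment, since $\xi_i$ would be tangent to that segment. So $p$ is an endpoint, which proves (b).

### D.2. The Case $d\ge d_0$

Here $M\ge10L$. So $\alpha=0$, and the support $I$ of $\xi$ has at most $L+1$ elements. In (D.2), $\xi$ is linear in $\eta$, so $I$ is the same for all generic $\eta$. Let $I^+$ consist of $I$ and its neighbors. The vertices $c_i$, $i\in I^+$, are generically affinely independent. Let $x_i$ be affine functions dual to them.

Every nonempty subset of $I$ borders on a run of at least two missing indices. After a possible reversal of $C$, it therefore contains some $r\le M-2$ but neither $r+1$ nor $r+2$.

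Write $\hat x=(1,x)$. For $a=\sum_{i\in I}a_i\phi_i$, direct integration gives
$$12\int_Ca\,\hat x^{\otimes2}\mathrm ds=\sum_{i=1}^M\ell_i\Big[(a_{i-1}+a_i)(\hat c_{i-1}+\hat c_i)^{\otimes2}+2a_{i-1}\hat c_{i-1}^{\otimes2}+2a_i\hat c_i^{\otimes2}\Big]. \tag{D.3}$$
In the basis $(\hat c_i)_{i\in I^+}$ this is a tridiagonal matrix. Its entries show the following *zero row property*: if row $n$ vanishes, then $a$ vanishes at $c_n$ and at its neighbors.

*Proof of (a).* Choose $r\in I$ as above, and put $n=r+1$. Test (D.1) on $x_n^2z$ with $z$ affine. Only the segment $[c_r,c_n]$ contributes. If $\zeta$ is the component of $\xi_r$ normal to it, we get
$$\int_0^1(1-t)\big(2t\,z\,\partial_\zeta x_n+t^2\partial_\zeta z\big)\,dt=0 .$$
Taking $z=1$ gives $\partial_\zeta x_n=0$, and then general $z$ gives $\zeta=0$. So $\xi_r=\lambda(c_n-c_r)$, and this segment contributes only a multiple of $\delta_{c_r}$.

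If $r=0$, testing on $x_0^3$ gives $\lambda=0$. If $r\ge1$, test on $x_n$ times an arbitrary quadratic. This shows that (D.3) vanishes when $a_i=\partial_{\xi_i}x_n$ and the segment $[c_r,c_n]$ is omitted. Row $r$ then gives $\lambda=a_r=0$. In both cases $\xi_r=0$, a contradiction.

*Proof of (b).* For generic $\eta$, there is an affine $y$ with $\partial_\eta y=1$ that vanishes at $p$, $q$ and all $c_i$ with $i\in I^+$. Put $a_i=\partial_{\xi_i}y$. Testing (D.2) on $y$ times an arbitrary quadratic gives
$$G:=\int_Ca\,\hat x^{\otimes2}\mathrm ds=\int_{[p,q]}(1-t)\,\hat x^{\otimes2}\mathrm ds. \tag{D.4}$$
Thus $G$ is positive semidefinite of rank two, with range spanned by $\hat p$ and $\hat q$.

In particular, $q=\sum_{i\in I^+}\beta_ic_i$ on an open set of curves, with analytic $\beta_i$ of sum one. Differentiate this along $\xi$, use $\partial_\xi q=0$, and apply the linear part of $y$. The result is $\sum_i\beta_ia_i=0$. So the affine function $\bar a=\sum_ia_ix_i$ satisfies $\bar a(q)=0$.

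The function $\bar a$ agrees with $a$ on every segment where $a\not\equiv0$. Pairing (D.4) with $1$, $\bar a$ and $\bar a^2$ therefore gives
$$(m+1)\int_Ca^m\,\mathrm ds=\|q-p\|\,\bar a(p)^{m-1},\qquad m=1,2,3. \tag{D.5}$$

After a possible reversal, choose $r$ with $a_r\ne0$ and $a_{r+1}=a_{r+2}=0$. The diagonal entry of $G$ at $r+1$ shows that $a_r>0$. The Schur complement
$$G'=12G-\ell_{r+1}a_r(\hat c_r+\hat c_{r+1})^{\otimes2}$$
is tridiagonal of rank one. By (D.3), its row $r$ is nonzero and its row $r+1$ is zero. So $G'$ is supported on the indices $r-1,r$, and $G$ is supported on $r-1,r,r+1$. By the zero row property, the support of $(a_i)$ is $\{r\}$, or else it is $\{0,1\}$ with $r=1$.

If the support is $\{r\}$ with $r\ge1$, then $G$ has rank three, which is impossible.

If it is $\{0,1\}$, put $x=a_0/a_1\ne0$, $\lambda=\ell_2/\ell_1$ and $s=1+x+\lambda$. By (D.5),
$$s(s+x^2+x^3)=(s+x^2)^2 .$$
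This simplifies to $x=1+1/\lambda$. So $a_0,a_1>0$, and $G$ again has rank three.

Hence the support is $\{0\}$, and $p,q$ lie on the line through $c_0$ and $c_1$. Now $\bar a(q)=0$ gives $q=c_1$. Comparing the barycenters of the two measures in (D.4) gives $2p+q=2c_0+c_1$, so $p=c_0$. ∎
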